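\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Phim}{\bm{\Phi}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\lv}{\mathbf{l}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\erf}{erf}

\begin{document}
\title{Concentration of binary adaptive embeddings from first moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove the concentration theorem of Valsesia and Magli for binary
adaptive embeddings with one rotation and one use of Markov's inequality.
Iterating the Markov step makes the bound exponential in the code length,
on the largest range where this is true, without any moment generating
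function.
\end{abstract}

\section{Introduction}

Short binary codes make it cheap to compare high-dimensional signals. The
signs of Gaussian projections give such a code, with an expected Hamming
distance proportional to the angle between the signals \cite{charikar}.
One can also choose the projections to suit a given signal, as was done for
hashing in \cite{jegou} and for inner product search in \cite{pham}.
Valsesia and Magli \cite{vm} keep the $m$ projections on which a reference
signal is largest in magnitude. Their main result, the first theorem of
\cite{vm}, gives the mean of the resulting Hamming distance and bounds its
deviations. Its proof conditions a bivariate Gaussian, identifies a Poisson
binomial law, and quotes two Chernoff bounds \cite{mu}, which rest on
estimating and optimizing a moment generating function. Other proofs of
Chernoff bounds are available \cite{mulzer,kuszmaul}. The closest to this
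paper is that of Arratia and Baxendale \cite{ab}, who use size biasing,
following Ghosh and Goldstein \cite{gg}, to obtain recursions for tail
probabilities. Their recursion reaches the Chernoff bound for the upper
tail, but for the lower tail they obtain it from the generating function.

In this paper we show that the theorem of \cite{vm} needs neither a
Chernoff bound nor the independence of the bits
(Theorem~\ref{thm:main}). This is possible because its exponents involve the
normalized mean $\mu\le1$. The code length estimate drawn from it in
\cite{vm} requires $m\mu$ in place of $\mu$, so we settle that reading too.
It holds for relative deviations up to $\eps_*\approx4.116$
(Theorem~\ref{thm:scaled}), and it is false on the rest of the stated range,
which ends at $2e-1\approx4.437$ (Theorem~\ref{thm:sharp}). For the positive
part we keep one term that the lower-tail recursion of \cite{ab} discards,
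after which first moments give both tails.

\section{Proposed method}

\subsection{Preliminaries}

\begin{definition}
Let $\Phim\in\mathbb{R}^{m_{\rm pool}\times n}$ have independent
$\mathcal{N}(0,\sigma^2)$ entries and rows $\Phim_j$. For a reference
$\uv\neq0$, let $\yv=\Phim\uv$, and let $\lv=(l_1,\dots,l_m)$ index the $m$
entries of $\yv$ of largest magnitude. The adaptive code of a signal
$\vv\ne0$ is $(\sign(\Phim_{l_i}\vv))_{i=1}^m$.
\end{definition}

Let $E_i$ be the indicator that the codes of $\uv$ and $\vv$ differ in bit
$i$, so that their normalized Hamming distance is
$d_H=\frac1m\sum_iE_i$. As in \cite{vm}, $\yv$ and $\lv$ are known: all
probabilities and expectations are conditional on $\yv$, whose entries are
almost surely nonzero.

Let $\theta$ be the angle between $\uv$ and $\vv$. If $\theta$ is $0$ or
$\pi$, then $d_H$ is the constant $0$ or $1$ and there is nothing to prove.
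We therefore take $0<\theta<\pi$, so that
\[
\cot\theta=\frac{\uv^T\vv}{\sqrt{\|\uv\|^2\|\vv\|^2-(\uv^T\vv)^2}} .
\]

\subsection{Proposed proof}

The following is the theorem of \cite{vm}, with its range $\eps\le2e-1$
enlarged to $\eps\le8$. We also correct a misprint. The formula for $p_i$
there has $y_{l_i}$ in place of $|y_{l_i}|$, and is derived, and valid in
general, only for $y_{l_i}>0$.

\begin{theorem}\label{thm:main}
The mean of $d_H$ is $\mu=\frac1m\sum_{i=1}^mp_i$, where
\begin{equation}\label{eq:p}
p_i=\frac12+\frac12\erf\left(-\frac{|y_{l_i}|\cot\theta}
{\sqrt2\,\sigma\|\uv\|}\right).
\end{equation}
For $0<\eps\le8$,
\begin{equation}\label{eq:main}
\Pb\left(|d_H-\mu|>\eps\mu\right)<e^{-\mu\eps^2/2}+e^{-\mu\eps^2/4}.
\end{equation}
\end{theorem}

\begin{proof}
The law of $\Phim$ is rotation invariant, so we may take
$\uv=\|\uv\|\mathbf{e}_1$ and
$\vv=\|\vv\|(\cos\theta\,\mathbf{e}_1+\sin\theta\,\mathbf{e}_2)$. Then $\yv$
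and $\lv$ depend only on the first column of $\Phim$. Given $\yv$, the
variables $g_i=\sign(y_{l_i})\Phi_{l_i,2}/\sigma$ are thus independent
standard Gaussians. Up to a null event, bit $i$ differs exactly when
\[
\sign(y_{l_i})\frac{\Phim_{l_i}\vv}{\|\vv\|}
=\frac{|y_{l_i}|}{\|\uv\|}\cos\theta+\sigma g_i\sin\theta<0 ,
\]
which has probability \eqref{eq:p}. This gives the mean.

If $\eps\le1$, the right side of \eqref{eq:main} is at least
$2e^{-1/2}>1$. If $\eps>1$, the event in \eqref{eq:main} is
$\{d_H>(1+\eps)\mu\}$, because $d_H\ge0$. We may assume that it has positive
probability. Then $\mu>0$, and $\eps\mu<1$ because $d_H\le1$. By Markov's
inequality,
\[
\Pb\left(d_H>(1+\eps)\mu\right)\le\frac1{1+\eps}
\le e^{-\eps/4}<e^{-\mu\eps^2/4}.
\]
The middle step is $e^{\eps/4}\le1+\eps$, which holds at $\eps=0$ and
$\eps=8$, hence between them by convexity.
\end{proof}

This completes the proof of the result of \cite{vm}. The first paragraph is
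the standard representation of Gaussian concomitants of order statistics
\cite{dn,pham}. The second replaces the Poisson binomial law and both
Chernoff bounds, and applies to any random variable in $[0,1]$.

To obtain a bound that improves with $m$, we now use the independence of the
$E_i$, which follows from that of the $g_i$. Put
\[
c(\eps)=\int_0^1\frac{\ln(1+\eps s)}{\eps}\,ds
=\frac{(1+\eps)\ln(1+\eps)-\eps}{\eps^2}.
\]
By concavity of the logarithm, $c$ is strictly decreasing. Since
$c(4)=0.252\ldots$ and $c(2e-1)=0.242\ldots$, the equation $c(\eps)=1/4$ has
a unique root $\eps_*$, and $4<\eps_*<2e-1$.

\begin{theorem}\label{thm:scaled}
For every $\eps>0$,
\[
\Pb\left(|d_H-\mu|>\eps\mu\right)
<e^{-m\mu\eps^2/2}+e^{-c(\eps)m\mu\eps^2}.
\]
In particular, for $0<\eps\le\eps_*$,
\begin{equation}\label{eq:scaled}
\Pb\left(|d_H-\mu|>\eps\mu\right)<e^{-m\mu\eps^2/2}+e^{-m\mu\eps^2/4}.
\end{equation}
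\end{theorem}

\begin{proof}
Write $S=\sum_iE_i$, $M=m\mu>0$, and
\[
U(t)=\Pb(S>M+t),\qquad L(t)=\Pb(S<M-t).
\]
The variable $S_i=S-E_i+1$ is independent of $E_i$ and equals $S$ when
$E_i=1$. Hence, for any set $A$,
\[
\Ex[S\one_{S\in A}]=\sum_ip_i\Pb(S_i\in A).
\]
Since $S_i\le S+1$, for $t\ge0$ this gives
\begin{align}
(M+t)U(t)&\le\Ex[S\one_{S>M+t}]\le MU(t-1),\label{eq:U}\\
ML(t)&\le\Ex[S\one_{S<M-t+1}]\notag\\
&\le(M-t+1)L(t-1)-L(t).\label{eq:L}
\end{align}
The last step uses $S\one_{S<b}\le b\one_{S<b}-\one_{S<b-1}$. Rearranging,
and using $1-z\le e^{-z}$,
\[
U(t)\le\frac{U(t-1)}{1+t/M},\qquad L(t)\le e^{-t/(M+1)}L(t-1).
\]

Let $x=\eps M$ and $r=x-\lfloor x\rfloor$. Apply these inequalities at
$t=x,x-1,\dots,r$, and bound the remaining probability by $1$. Summing over
these values of $t$, we have
\begin{align}
\sum_t\ln\Big(1+\frac tM\Big)&>\int_0^x\ln\Big(1+\frac sM\Big)ds
=c(\eps)M\eps^2,\label{eq:int}\\
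\sum_tt&=\frac{x(x+1)+r(1-r)}2\ge\frac{x(x+1)}2,\notag
\end{align}
the first because the integrand is nonnegative and strictly increasing.
Thus $U(x)<e^{-c(\eps)M\eps^2}$. If $x>M$, then $L(x)=0$. Otherwise
$(x+1)/(M+1)\ge x/M$, so $L(x)\le e^{-x^2/(2M)}=e^{-M\eps^2/2}$. Adding the
two tails proves the theorem.
\end{proof}

The two tail bounds just proved are classical \cite{mu}. Inequality
\eqref{eq:U}, and \eqref{eq:L} without its final term $-L(t)$, are those of
\cite[Lemma 2.1]{ab}, up to the convention on strict inequalities, and the
idea of iterating them is also from there. The final term is what yields the
exponent $M\eps^2/2$ directly. This second proof is comparable in length to
a full derivation of the two Chernoff bounds. Its economy is in the tools,
as it has no exponential moment and no parameter to optimize.

Both deviation arguments also apply to the distance between the codes of two
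arbitrary test signals, with $\mu$ the conditional mean of that distance.
Indeed, the rows of $\Phim$ remain independent given $\yv$, so this distance
is again an average of independent indicators.

\section{Applications and examples}

\subsection{Code length for a finite set}

Take $x=m\delta$, with $\delta>0$, in the proof of
Theorem~\ref{thm:scaled}. Since $M\le m$, we have
$L(x)\le e^{-m\delta^2/2}$. If $M+x\ge m$, then $U(x)=0$. Otherwise
$\ln(1+s/M)\ge s/(M+s)\ge s/m$ on $[0,x]$, and \eqref{eq:int} gives
$U(x)\le e^{-m\delta^2/2}$. Therefore
\[
\Pb(|d_H-\mu|>\delta)\le2e^{-m\delta^2/2}.
\]
By a union bound, if $m\ge2\delta^{-2}\ln(2N/\eta)$, then with probability
at least $1-\eta$ the distances from the reference to $N$ given signals all
lie within $\delta$ of their means. This is the estimate
$m=\mathcal{O}(\delta^{-2}\log N)$ of \cite{vm}.

\subsection{Signals close to the reference}

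When mismatches are rare, their number is nearly Poisson. This shows that
the range in \eqref{eq:scaled} is the best possible.

\begin{theorem}\label{thm:sharp}
For every $\eps>\eps_*$, and in particular for $\eps=2e-1$, there are
$m=m_{\rm pool}$ and signals $\uv,\vv$ for which \eqref{eq:scaled} fails on a
set of $\yv$ of positive probability.
\end{theorem}

\begin{proof}
For $M>0$ let $k=\lfloor(1+\eps)M\rfloor+1$. By Stirling's formula, as
$M\to\infty$,
\[
e^{-M}M^k/k!=\exp\left(-c(\eps)M\eps^2+\mathcal{O}(\ln M)\right).
\]
Since $c(\eps)<1/4$, we can fix $M$ so that this exceeds
$2e^{-M\eps^2/4}$.

Take $m=m_{\rm pool}>M$, so that all rows are kept, and
$\yv=(1,\dots,1)$. By \eqref{eq:p}, some $\theta\in(0,\pi)$ makes every
$p_i$ equal to $M/m$. Then $S$ is binomial with mean $M$, and
$\Pb(S=k)\to e^{-M}M^k/k!$ as $m\to\infty$. For large $m$ we therefore have
\[
k>(1+\eps)m\mu,\qquad\Pb(S=k)>2e^{-m\mu\eps^2/4},
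\]
which contradicts \eqref{eq:scaled}. The $p_i$ are continuous in $\yv$, so
both strict inequalities persist on a neighborhood of $(1,\dots,1)$.
\end{proof}

\section{Conclusions}

The concentration theorem for binary adaptive embeddings follows from a
choice of coordinates and Markov's inequality. Independence of the bits is
needed only to bring the code length into the exponents. A first-moment
recursion does this with the constants $1/2$ and $1/4$ for
$\eps\le\eps_*$, and beyond that point the inequality is false.

\begin{thebibliography}{10}

\bibitem{charikar}
M.~S. Charikar, ``Similarity estimation techniques from rounding
algorithms,'' in \emph{Proc. ACM STOC}, 2002.

\bibitem{jegou}
H.~J\'egou, L.~Amsaleg, C.~Schmid, and P.~Gros, ``Query-adaptative locality
sensitive hashing,'' in \emph{Proc. IEEE ICASSP}, 2008.

\bibitem{pham}
N.~Pham, ``Sublinear maximum inner product search using concomitants of
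extreme order statistics,'' arXiv:2012.11098, 2020.

\bibitem{vm}
D.~Valsesia and E.~Magli, ``Binary adaptive embeddings from order statistics
of random projections,'' arXiv:1701.08511, 2017.

\bibitem{mu}
M.~Mitzenmacher and E.~Upfal, \emph{Probability and Computing}. Cambridge
University Press, 2005, ch.~4.

\bibitem{mulzer}
W.~Mulzer, ``Five proofs of Chernoff's bound with applications,''
arXiv:1801.03365, 2018.

\bibitem{kuszmaul}
W.~Kuszmaul, ``A simple and combinatorial approach to proving Chernoff
bounds and their generalizations,'' arXiv:2501.03488, 2025.

\bibitem{ab}
R.~Arratia and P.~Baxendale, ``Bounded size bias coupling: a Gamma function
bound, and universal Dickman-function behavior,'' \emph{Probab. Theory
Related Fields}, vol.~162, 2015, arXiv:1306.0157.

\bibitem{gg}
S.~Ghosh and L.~Goldstein, ``Concentration of measures via size-biased
couplings,'' \emph{Probab. Theory Related Fields}, vol.~149, 2011.

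\bibitem{dn}
H.~A. David and H.~N. Nagaraja, \emph{Order Statistics}, 3rd~ed. Wiley,
2003.

\end{thebibliography}
\end{document}
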